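\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Ep}{{\mathrm{E}}}
\renewcommand{\Pr}{{\mathrm{P}}}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathcal T}

\begin{document}

\title[A Short Proof for Weighted-Average Quantile Regression]{A Short Proof of Asymptotic Normality for Weighted-Average Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Chetverikov, Liu, and Tsyvinski that their weighted-average quantile regression estimator is asymptotically linear and normal for $\beta$-mixing data and possibly discontinuous weighting functions. Most of the original proof is spent on the mean and variance of a remainder term conditional on the training sample. We show that neither is needed. The remainder can be truncated through the covariates alone, which keeps it centered, and its unconditional second moment is then bounded directly by the definition of the mixing coefficients. As a by-product, the theorem holds without uniform convergence of the first-step estimator over the covariates.
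\end{abstract}

\maketitle

\section{Introduction}

Expected shortfalls, trimmed means, and many measures of inequality are weighted averages of quantiles. To relate such quantities to covariates, \citet{CLT22} proposed the \emph{weighted-average quantile regression}
\begin{equation}\label{eq: model}
\int_0^1 q_{Y|X}(u)\psi(u)du = X'\beta .
\end{equation}
Here $q_{Y|X}(u)$ is the conditional $u$-quantile of an outcome $Y\in\R$ given covariates $X\in\R^p$, the known weighting function $\psi$ may have jumps and change sign, and $\beta\in\R^p$ is unknown. Their estimator learns the conditional distribution of $Y$ on the first part of a time series, uses it to transform the outcomes in the second part, and regresses the transformed outcomes on $X$. Their main result, Theorem 5.1, says that the error of the first step is asymptotically negligible, so that the estimator is asymptotically normal.

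Two features of the problem require work. First, the jumps of $\psi$ rule out a second-order Taylor expansion. Second, the two parts of the sample are adjacent and dependent, with mixing coefficients that are only assumed to be summable. The original proof has one lemma for the first feature and three for the second. These three bound a conditional variance, compare a conditional mean with its counterpart for an independent observation, and transfer consistency of the first step to that observation.

We replace all three by a single second-moment inequality whose proof takes a few lines. The resulting argument uses no coupling, blocking, independent copies, or integration of tail probabilities. It does not split $\psi$ into monotone parts or use subdifferentials either. It proves the whole theorem, and it shows that some of the original assumptions can be dropped. Beyond elementary measure theory and probability, the only result we cite is the ergodic theorem, which we apply to the design matrix.

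\subsection*{Related Literature.}
The closest work is \citet{CLT22}, later published as \citet{CLT25}. Our numbering and comparisons refer to the 2022 version; we have not consulted the appendix of the journal version, and we know of no other proof of the theorem. We keep two of their ideas. One is the decomposition of the error into a quadratic and a centered term. The other is the bound in their Lemma A.1, obtained by shifting a monotone function and changing variables. Our Lemma \ref{lem: psi} is a streamlined version of that bound, which we prove in full and for perturbations of any size.

Our treatment of dependence goes back to \citet{Y76}, who bounded moments of degenerate $U$-statistics by comparing a joint distribution with the product of its marginals. Lemma \ref{lem: mixing} is the bounded case of this device, with the entire training sample as one argument of the kernel. Truncation is of course classical as well. Our contribution is the observation that these two tools, used in the right order, make the conditional analysis unnecessary.

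More broadly, the estimator belongs to the double/debiased machine learning family of \citet{CCDDHNR18}. With time series, it is common to leave a buffer between the training and evaluation samples, as in \citet{SGCT23} and \citet{BW24}, but the estimator studied here has none. \citet{L19} and \citet{BLH26} justify sample splitting without a buffer under different conditions, the latter by centering at the conditional mean given the training data and applying an information inequality. Finally, \citet{EG26} study cross-fitted estimators for a class of parameters that includes $\beta$ in \eqref{eq: model}, under continuity and remainder conditions. We use none of these results.

\subsection*{Outline of the Paper.}
Section \ref{sec: motivation} explains the idea informally. Section \ref{sec: estimation} defines the estimator, and Section \ref{sec: theory} states the assumptions and the theorem. Section \ref{sec: conclusion} concludes. The Appendix contains the complete proof.

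\section{Motivation For Proof Strategy}\label{sec: motivation}

Let $W$ be the training sample and let $D_t=(X_t',Y_t)'$ be the later observations. The difficult part of the estimation error is a normalized sum of terms $g(W,D_t)$, where $\Ep[g(w,D_t)\mid X_t]=0$ for every \emph{non-random} $w$. With independent data, one conditions on $W$ and applies Chebyshev's inequality. With dependent data, conditioning on $W$ destroys both centering and stationarity, and repairing them is what makes the original proof long.

Suppose that we do not condition on $W$, and consider $\Ep[g(W,D_r)'g(W,D_t)]$ for $r<t$. Everything in this product except $D_t$, including $W$, is known at time $r$. If $D_t$ were independent of that information, the expectation would be zero. If $\|g\|\leq K$, it is therefore at most $2K^2$ times the mixing coefficient at lag $t-r$, however close $r$ is to the training sample.

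It remains to make $K$ small. The function $g$ has an envelope that depends on $W$ and $X_t$ but not on $Y_t$. Discarding the terms whose envelope exceeds a small $\varepsilon$ thus preserves centering exactly. Moreover, the rate condition on the first step implies that the sum of the fourth powers of the envelopes vanishes, so with probability approaching one no term is discarded.

\section{Estimation}\label{sec: estimation}

In this section, we recall the estimator of \citet{CLT22}. Let $\{D_t\}_{t\in\mathbb Z}$ be strictly stationary, with $D_t=(X_t',Y_t)'$ distributed as $D=(X',Y)'$, and let \eqref{eq: model} hold almost surely, the integral being a Lebesgue integral. Write $\mathcal X$ for the support of $X$ and $F(s|x)=\Pr(Y\leq s\mid X=x)$. We observe $D_1,\dots,D_T$, where $T=T_1+T_2$ and $T_2\to\infty$ as $T\to\infty$, and we set
$$
W=(D_1,\dots,D_{T_1})\quad\text{and}\quad \TT=\{T_1+1,\dots,T_1+T_2\}.
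$$

The first step is an estimator $\widehat F(s|x)$ of $F(s|x)$ computed from $W$. It need not be monotone in $s$. To let it take values outside $[0,1]$ as well, we put $\psi(u)=\psi(0)$ for $u<0$ and $\psi(u)=\psi(1)$ for $u>1$, and we define $\Psi(v)=\int_0^v\psi(u)du$ for all $v\in\R$. The second step forms, for $t\in\TT$,
\begin{align*}
\widehat R_t & = \int\Big(\Psi(1)\I\{s\geq0\}-\Psi(\widehat F(s|X_t))\Big)ds\\
&\qquad +\int\Big(\widehat F(s|X_t)-\I\{Y_t\leq s\}\Big)\psi(\widehat F(s|X_t))ds,
\end{align*}
where, as everywhere below, integrals without limits are over $\R$. The third step is least squares:
$$
\widehat\beta=\Big(\sum_{t\in\TT}X_tX_t'\Big)^{-1}\sum_{t\in\TT}X_t\widehat R_t .
$$
The proof will show that $\widehat\beta$ is well defined with probability approaching one. The role of the regression error is played by
$$
e_t=\int\Big(F(s|X_t)-\I\{Y_t\leq s\}\Big)\psi(F(s|X_t))ds .
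$$

\section{Asymptotic Theory}\label{sec: theory}

In this section, we state the theorem and compare each assumption with its counterpart in \citet{CLT22}. Let $\mathcal I_a^b$ be the $\sigma$-algebra generated by $\{D_t\}_{a\leq t\leq b}$, and define the mixing coefficients by
$$
\beta_j=\Ep\Big[\sup\big\{|\Pr(B\mid\mathcal I_{-\infty}^0)-\Pr(B)|\colon B\in\mathcal I_j^{+\infty}\big\}\Big],\quad j\geq1 .
$$
We measure the first-step error by
$$
\Delta(x)=\big\|\widehat F(\cdot|x)-F(\cdot|x)\big\|_*,\quad\text{where}\quad \|h\|_*=\sup_{s\in\R}|h(s)|+\int|h(s)|ds .
$$
As usual, $\widehat F$ and $\Delta$ are taken to be jointly measurable in $W$ and their arguments. Fix constants $u_0\in(0,1/2)$, $c>0$, and $s_1<s_2$.

\begin{assumption}\label{as: mixing}
$\sum_{j\geq1}\beta_j<\infty$.
\end{assumption}

This is their Assumption 5.1.

\begin{assumption}\label{as: ols}
(i) $\Ep[\|X\|^2]<\infty$ and $\Ep[XX']$ is non-singular. (ii) The integral $e_t$ exists almost surely, and $T_2^{-1/2}\sum_{t\in\TT}X_te_t\to_d N(0,\Omega)$ for some matrix $\Omega$.
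\end{assumption}

This is weaker than their Assumption 5.2, which also asks for fourth moments of $X$ and $e_t$ and for a positive-definite $\Omega$.

\begin{assumption}\label{as: psi}
(i) The total variation of $\psi$ is finite. (ii) The function $\psi$ is Lipschitz on $[0,u_0)$ and on $(1-u_0,1]$.
\end{assumption}

In place of (ii), their Assumption 5.3 asks for a bounded continuous derivative on $(0,u_0)$ and $(1-u_0,1)$. This implies (ii) under the convention that $\psi(0)=\psi(0+)$ and $\psi(1)=\psi(1-)$. The convention does not affect \eqref{eq: model}, holds in all their examples, and is used tacitly in the proof of their Lemma A.1. Remark \ref{rem: endpoints} shows that the theorem would be false without it.

\begin{assumption}\label{as: F}
For every $x\in\mathcal X$, (i) $F(s_1|x)<u_0/2$ and $F(s_2|x)>1-u_0/2$, and (ii) on $(s_1,s_2)$, the function $F(\cdot|x)$ has a continuous derivative that is at least $c$.
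\end{assumption}

This is their Assumption 5.4.

\begin{assumption}\label{as: rate}
$\sum_{t\in\TT}\Ep\big[(1+\|X_t\|)^4\Delta(X_t)^4\mid W\big]=o_P(1)$.
\end{assumption}

This is part (ii) of their Assumption 5.5. We do not impose part (i), which requires $\Pr(\sup_{x\in\mathcal X}\Delta(x)>u_0/2)\to0$, nor do we require $T_1$ and $T_2$ to be of the same order. The following statement therefore contains their Theorem 5.1.

\begin{theorem}\label{thm: main}
If Assumptions \ref{as: mixing}--\ref{as: rate} hold, then
$$
\sqrt{T_2}(\widehat\beta-\beta)=\Big(\frac1{T_2}\sum_{t\in\TT}X_tX_t'\Big)^{-1}\Big(\frac1{\sqrt{T_2}}\sum_{t\in\TT}X_te_t\Big)+o_P(1)\to_d N(0,\Sigma)
$$
with $\Sigma=(\Ep[XX'])^{-1}\Omega(\Ep[XX'])^{-1}$.
\end{theorem}

\begin{remark}[Values of $\psi$ at the Endpoints]\label{rem: endpoints}
Let $X_t=1$, let the $Y_t$ be i.i.d.\ with $F(s)=\min(\exp(s),1)$, and let $T_2=\lfloor T/2\rfloor$. Take $\psi(u)=\I\{u>0\}$ and $\widehat F(s)=F(s)\I\{s\geq\log\delta\}$ with $\delta=T^{-1/3}$. Then $\Delta=2\delta$, and every assumption of \citet{CLT22} holds with $u_0=1/4$, $s_1=-3$, $s_2=0$, and $c=\exp(-3)$, although $\psi(0)\neq\psi(0+)$. Direct integration gives $\beta+e_t=Y_t$ and $\widehat R_t=\max(Y_t,\log\delta)$. The differences $\widehat R_t-Y_t$ are i.i.d.\ with mean $\delta$ and second moment $2\delta$. Hence the term that should be $o_P(1)$ in Theorem \ref{thm: main} equals $\sqrt{T_2}\,\delta+o_P(1)$, which diverges. The endpoint convention is thus a necessary part of the original statement.
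\end{remark}

\section{Conclusion}\label{sec: conclusion}

Asymptotic normality of the weighted-average quantile regression estimator rests on two elementary facts. Integration over $s$ smooths out the jumps of $\psi$, and a bounded centered function of the training sample and one later observation is nearly orthogonal to the past. Truncation through the covariates connects the two.

\appendix

\section{Proof of Theorem \ref{thm: main}}

We first establish these two facts as lemmas and then deduce the theorem.

\begin{lemma}\label{lem: psi}
If Assumptions \ref{as: psi} and \ref{as: F} hold, there is a constant $C>0$ such that, for every $x\in\mathcal X$ and every Borel function $h\colon\R\to\R$ with $\|h\|_*<\infty$,
$$
\int\big|\psi(F(s|x)+h(s))-\psi(F(s|x))\big|ds\leq C\|h\|_* .
$$
\end{lemma}

\begin{proof}
Let $V(u)$ be the variation of $\psi$ on $(-\infty,u]$. The function $V$ is non-decreasing, equals $0$ for $u\leq0$, and equals $V(1)$ for $u\geq1$. Let $L\geq 2V(1)/u_0$ be a Lipschitz constant for $\psi$ on $(-\infty,u_0)$ and on $(1-u_0,\infty)$.

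If $s\notin(s_1,s_2)$, the integrand is at most $L|h(s)|$. Indeed, when $|h(s)|\leq u_0/2$, both arguments of $\psi$ lie in the same one of these half-lines by Assumption \ref{as: F}(i), and otherwise the integrand is at most $V(1)\leq L|h(s)|$.

If $s\in(s_1,s_2)$, the integrand is at most $V(F(s|x)+\delta)-V(F(s|x)-\delta)$, where $\delta=\sup_s|h(s)|$. By Assumption \ref{as: F}(ii) and the substitution $u=F(s|x)$, its integral over $(s_1,s_2)$ is at most
$$
\frac1c\int_0^1\big(V(u+\delta)-V(u-\delta)\big)du=\frac1c\int_{-\delta}^{\delta}\big(V(1+u)-V(u)\big)du\leq\frac{2\delta V(1)}{c}.
$$
So $C=L+2V(1)/c$ works.
\end{proof}

\begin{lemma}\label{lem: mixing}
Let $g$ be a measurable $\R^p$-valued function such that $\|g\|\leq K$ everywhere and $\Ep[g(w,D)]=0$ for every non-random value $w$ of $W$. Then
$$
\Ep\Big[\Big\|\frac1{\sqrt{T_2}}\sum_{t\in\TT}g(W,D_t)\Big\|^2\Big]\leq K^2\Big(1+4\sum_{j\geq1}\beta_j\Big).
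$$
\end{lemma}

\begin{proof}
Write $g_t=g(W,D_t)$ and take $r<t$ in $\TT$. Let $\mu$ be the distribution of $D$ and let $Q$ be the conditional distribution of $D_t$ given $\mathcal I_{-\infty}^r$. Both $W$ and $g_r$ are $\mathcal I_{-\infty}^r$-measurable, and $g(W,\cdot)$ integrates to zero against $\mu$. Therefore,
$$
\big|\Ep[g_r'g_t\mid\mathcal I_{-\infty}^r]\big|=\Big|\int_{\R^{p+1}} g_r'g(W,z)\,(Q-\mu)(dz)\Big|\leq2K^2\sup_B|Q(B)-\mu(B)|,
$$
where $B$ ranges over Borel sets. By stationarity and the definition of the mixing coefficients, the supremum has expectation at most $\beta_{t-r}$. Thus $|\Ep[g_r'g_t]|\leq2K^2\beta_{t-r}$. Since also $\Ep[\|g_t\|^2]\leq K^2$, expanding the square gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $\xi_t=(1+\|X_t\|)\Delta(X_t)$ and $S=\sum_{t\in\TT}\xi_t^4$. For every $\varepsilon>0$, Markov's inequality, Assumption \ref{as: rate}, and bounded convergence give
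$$
\Pr(S>\varepsilon)\leq\Ep\big[\min(1,\Ep[S\mid W]/\varepsilon)\big]\to0 .
$$
So $S=o_P(1)$. In particular, all $\Delta(X_t)$, $t\in\TT$, are finite with probability approaching one, and the first two steps take place on this event.

\medskip
\noindent\emph{Step 1: Decomposition.}
Fix $t\in\TT$ and abbreviate $F=F(s|X_t)$ and $h=\widehat F(s|X_t)-F(s|X_t)$. The quantile function $q$ of $F(\cdot|X_t)$ satisfies $q(u)\leq s$ if and only if $u\leq F$, so $q(u)=\int(\I\{s\geq0\}-\I\{u\leq F\})ds$ for $u\in(0,1)$, with an integrand of constant sign. Multiplying by $\psi(u)$, integrating over $u$, and using \eqref{eq: model} and Fubini's theorem, we get
$$
X_t'\beta=\int\big(\Psi(1)\I\{s\geq0\}-\Psi(F)\big)ds .
$$
Subtract this and $e_t$ from $\widehat R_t$. Since $\Psi(F+h)-\Psi(F)=h\int_0^1\psi(F+\lambda h)d\lambda$, the result is
\begin{equation}\label{eq: decomposition}
\widehat R_t-X_t'\beta-e_t=a_t+b_t,
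\end{equation}
where
\begin{align*}
a_t&=\int_0^1\!\!\int h\cdot\big(\psi(F+h)-\psi(F+\lambda h)\big)\,ds\,d\lambda,\\
b_t&=\int\big(F-\I\{Y_t\leq s\}\big)\big(\psi(F+h)-\psi(F)\big)ds .
\end{align*}
We have $|h|\leq\Delta(X_t)$ and $|F-\I\{Y_t\leq s\}|\leq1$. Hence Lemma \ref{lem: psi}, applied to $h$ and to $\lambda h$, shows that these integrals converge absolutely and that
\begin{equation}\label{eq: bounds}
|a_t|\leq2C\Delta(X_t)^2\quad\text{and}\quad|b_t|\leq C\Delta(X_t).
\end{equation}
As $\psi$ is bounded and $h$ is integrable, the same lemma shows that the two integrands in $\widehat R_t$ differ from those in $X_t'\beta$ and $e_t$ by integrable functions. So $\widehat R_t$ exists and the subtraction is legitimate.

\medskip
\noindent\emph{Step 2: The quadratic term.}
By \eqref{eq: bounds} and the Cauchy--Schwarz inequality,
$$
\Big\|\frac1{\sqrt{T_2}}\sum_{t\in\TT}X_ta_t\Big\|\leq\frac{2C}{\sqrt{T_2}}\sum_{t\in\TT}\xi_t^2\leq2C\sqrt S=o_P(1).
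$$

\medskip
\noindent\emph{Step 3: The centered term.}
Fix $\varepsilon>0$. Define $g(W,D_t)=X_tb_t$ if $\xi_t\leq\varepsilon$, and $g(W,D_t)=0$ otherwise. Then $\|g\|\leq C\varepsilon$ by \eqref{eq: bounds}. When $W$ is replaced by a non-random value $w$, both $h$ and $\xi_t$ depend on $D_t$ only through $X_t$. Since $\Ep[F(s|X_t)-\I\{Y_t\leq s\}\mid X_t]=0$ for every $s$, Fubini's theorem, which applies by Lemma \ref{lem: psi}, gives $\Ep[g(w,D)]=0$. Thus $g$ satisfies the conditions of Lemma \ref{lem: mixing}.

On the event $\{S\leq\varepsilon^4\}$, we have $g(W,D_t)=X_tb_t$ for all $t\in\TT$. By Markov's inequality and Lemma \ref{lem: mixing}, it follows that for every $\eta>0$,
$$
\Pr\Big(\Big\|\frac1{\sqrt{T_2}}\sum_{t\in\TT}X_tb_t\Big\|>\eta\Big)\leq\Pr(S>\varepsilon^4)+\frac{C^2\varepsilon^2}{\eta^2}\Big(1+4\sum_{j\geq1}\beta_j\Big).
$$
The series is finite by Assumption \ref{as: mixing}. Letting $T\to\infty$ and then $\varepsilon\to0$ yields $T_2^{-1/2}\sum_{t\in\TT}X_tb_t=o_P(1)$.

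\medskip
\noindent\emph{Step 4: Least squares.}
Let $M=T_2^{-1}\sum_{t\in\TT}X_tX_t'$, which has the same distribution as $T_2^{-1}\sum_{t=1}^{T_2}X_tX_t'$. A strictly stationary sequence with $\beta_j\to0$ is ergodic \citep[Section 2]{B05}, so its sample averages of integrable functions converge to their expectations. By Assumption \ref{as: ols}(i), $M$ therefore converges in probability to the non-singular matrix $\Ep[XX']$. By \eqref{eq: decomposition}, with probability approaching one,
$$
\sqrt{T_2}(\widehat\beta-\beta)=M^{-1}\frac1{\sqrt{T_2}}\sum_{t\in\TT}X_te_t+M^{-1}\frac1{\sqrt{T_2}}\sum_{t\in\TT}X_t(a_t+b_t).
$$
The second term is $o_P(1)$ by Steps 2 and 3. The first converges in distribution to $N(0,\Sigma)$ by Assumption \ref{as: ols}(ii) and Slutsky's lemma.
\end{proof}

\end{document}
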